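\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[height=25cm,width=16cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\Ov}{Ov}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Targets with a unique optimal transport --- the case $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hartmann and Schuhmacher proved that for the Euclidean distance cost on $\RR^d$, $d\geq2$, there is only one optimal plan from an absolutely continuous source to a finitely supported target. For every strictly convex norm, we characterize the targets that have this property for all absolutely continuous sources. The criterion is stated in terms of weighted Voronoi tessellations.

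We then evaluate the criterion at and above the critical dimension $d-1$. A target with a density on a hypersurface has the property if and only if it lies in a hyperplane. All targets on a self-similar set of dimension $d-1$ have it, with no separation condition. Every target of larger dimension fails, and does so for a dense set of sources. For the Euclidean norm, a bound $Cr^{d-1}|\log r|^{-\kappa}$ on the mass of balls forces failure if and only if $\kappa>1$.

\medskip\noindent
\textbf{MSC 2020} \, Primary 49Q22; Secondary 28A75, 28A80.

\smallskip\noindent
\textbf{Key words and phrases:} Monge--Kantorovich problem; uniqueness; weighted Voronoi tessellation; projection theorems; self-similar set.
\end{abstract}

\section{Introduction}

Transport at a cost equal to the distance travelled is a natural model whenever a spatially distributed resource has to be shared out among sites of given capacities. Its drawback is that solutions need not be unique, since portions of mass moving along the same line can trade destinations for free. For some configurations of sites this never happens, whatever the density of the resource. This article asks which configurations these are.

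To be precise, fix $d\geq2$ and a strictly convex norm $\norm{\cdot}$ on $\RR^d$. A \emph{target} is a probability measure on $\RR^d$ with finite first moment, and a \emph{source} is such a measure that is absolutely continuous. For a source $\mu$ and a target $\nu$, the \emph{Monge--Kantorovich problem} is
\begin{equation}\label{eq:mk}
 W_1(\mu,\nu)=\min_{\pi}\int\norm{x-y}\;\pi(dx,dy),
\end{equation}
where $\pi$ runs through the \emph{plans}, i.e.\ the measures with marginals $\pi_1=\mu$ and $\pi_2=\nu$. A plan is \emph{deterministic} if it is concentrated on the graph of a measurable map. By a theorem of Caravenna \cite{Car}, problem \eqref{eq:mk} has a deterministic solution for every source and every target; see \cite{CFM,AP} for earlier existence results. We call $\nu$ a \emph{uniqueness target} if \eqref{eq:mk} has exactly one solution for every source.

For discrete targets, uniqueness follows once the cells of the associated tessellations have negligible overlap \cite{CT,GKPR}. Hartmann and Schuhmacher \cite[Theorem~1]{HS} showed that for the Euclidean norm every finitely supported measure is a uniqueness target. The strongest extension we know of in the literature is due to Milne, Bilocq and Nachman \cite[Theorem~1]{MBN}. They prove, for the Euclidean norm and compactly supported measures, that the optimal map is unique if $\nu$ is supported on a $C^1$ submanifold of dimension at most $d-2$. Their proof counts dimensions to show that almost no transport ray passes through the target. Such a count gives no necessary condition, and it breaks down in dimension $d-1$, where a positive volume of rays can pass through.

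Here we give a necessary and sufficient condition (Theorem~\ref{thm:main}) and use it to obtain the following results.
\begin{itemize}
\item A target with a density on a $C^1$ hypersurface is a uniqueness target if and only if it is concentrated on a hyperplane.
\item All targets on a self-similar set are uniqueness targets if and only if the set has Hausdorff dimension at most $d-1$. The substantial case is that of equality.
\item If $\nu$ is not concentrated on a set of Hausdorff dimension at most $d-1$, then uniqueness fails for an $L^1$-dense set of sources.
\item For the Euclidean norm and all $\ell^q$-norms, $1<q<\infty$, there is a uniqueness target giving mass at most $Cr^{d-1}|\log r|^{-\kappa}$ to all balls of small radius $r$ if and only if $\kappa\leq1$. Uniqueness thus persists for some targets that vanish on every set of finite $(d-1)$-dimensional measure.
\end{itemize}
Section~\ref{sec:criterion} proves the criterion and Section~\ref{sec:shadows} the volume estimates needed to check it. Sections~\ref{sec:unique} and~\ref{sec:nonunique} treat uniqueness and non-uniqueness. We derive the statements above in Section~\ref{sec:applications} and discuss what remains open in Section~\ref{sec:discussion}.

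Several tools are borrowed. The auxiliary point in Lemma~\ref{lem:completion} is a device from partial transport \cite{CM}, and Lemma~\ref{lem:split} rests on a consequence of Kellerer's duality theorem proved in \cite{BGMS}. The contraction estimate in the appendix follows a known approximation argument \cite{San,Car}. From geometric measure theory we take Kaufman's Fourier approach to projections \cite{Kau} and a theorem of Farkas \cite{Far} on linear images of self-similar sets. Our logarithmic example adapts a construction that Joyce and M\"orters \cite{JM} used to obtain a large set with null projections.

\subsection{Why is a converse not immediate?}

Suppose that many parallel lines meet the target twice. Mass placed on these lines can serve a \emph{part} of $\nu$ in two optimal ways. But $\nu$ is prescribed, and the rest of it must be served too. If the rest consists of a dense set of atoms, no family of parallel rays can do so, and tilting the rays may destroy the double hits. Lemma~\ref{lem:completion} resolves this by serving all of $\nu$ while keeping most of a given family of rays exactly in place.

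\subsection{Why is dimension not enough?}

In the plane, the uniform distribution on a segment is a uniqueness target and the one on a circular arc is not. The natural measure on the four-corner Cantor set is a uniqueness target, whereas its average with a suitable translate is not (Subsection~\ref{ssec:cantor}). All four are normalized length measures on sets of positive and finite length.

\section{Uniqueness via weighted Voronoi tessellations}\label{sec:criterion}

We begin with notation. The Euclidean norm is $|\cdot|$, and after rescaling the cost we assume $\norm{\cdot}\leq|\cdot|$. We write $B(a,r)$ for closed Euclidean balls, $\Leb$ for outer Lebesgue measure, $\HH$ for $(d-1)$-dimensional Hausdorff measure and $P_\theta$ for the orthogonal projection onto $\theta^\perp$. A \emph{carrier} of $\nu$ is a Borel set of full $\nu$-measure. Positive constants $c,C$ may change from line to line.

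A \emph{weight} is a function $w\colon\RR^d\to\RR$ that is $1$-Lipschitz for $\norm{\cdot}$. The cell of a site $y\in\RR^d$ is
\begin{align*}
 \Vor_w(y)&=\{x:\norm{x-y}-w(y)\leq\norm{x-z}-w(z)\text{ for all }z\in\RR^d\}\\
 &=\{x:w(y)-w(x)=\norm{x-y}\}.
\end{align*}
We write $x\preceq y$ for $x\in\Vor_w(y)$ and denote the closed set of these pairs $(x,y)$ by $\Gamma_w$. We use four standard facts.
\begin{enumerate}[label=(V\arabic*)]
\item If $x\preceq z$ and $y\in[x,z]$, then $x\preceq y\preceq z$. Conversely, $x\preceq y\preceq z$ implies $x\preceq z$ and, by strict convexity, $y\in[x,z]$.
\item If $w$ is differentiable at $x$, as it is almost everywhere, then all $y$ with $x\preceq y$ lie on one half-line from $x$. Indeed, for $y\neq x$ the vector $(y-x)/\norm{y-x}$ is the unique maximizer of $Dw(x)$ on the unit ball.
\item If $v\geq w$ are weights, $(x,y)\in\Gamma_w$ and $v(x)=w(x)$, then $(x,y)\in\Gamma_v$, because $v(y)-v(x)\geq w(y)-w(x)$.
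\item For two probability measures with finite first moments, every plan concentrated on some $\Gamma_w$ is optimal, and there is a weight $w$ such that all optimal plans are concentrated on $\Gamma_w$ \cite[Theorem~5.10 and Particular Case~5.16]{Vil}.
\end{enumerate}
The \emph{overlap} of the cells with sites in $Y$ is
\[
 \Ov_w(Y)=\bigcup_{y,z\in Y,\ y\neq z}\Vor_w(y)\cap\Vor_w(z).
\]
By (V2), almost all of each single intersection lies on the line through $y$ and $z$, so it is a null set. For uncountable $Y$ the union need not be null. We call $w$ an \emph{obstruction} for $\nu$ if $\Leb(\Ov_w(Y))>0$ for every carrier $Y$ of $\nu$.

\begin{theorem}\label{thm:main}
For a target $\nu$ the following are equivalent.
\begin{enumerate}[label=\alph*)]
\item For every source, \eqref{eq:mk} has a unique solution, and it is deterministic.
\item For every source with a bounded, compactly supported density, \eqref{eq:mk} has a unique solution.
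\item No weight is an obstruction for $\nu$.
\end{enumerate}
In particular, any target that is absolutely continuous with respect to a uniqueness target is again one.
\end{theorem}

\begin{remark}
Whenever there are two optimal plans $\pi\neq\pi'$, there are also two optimal maps. Choose $A$ with $\pi(A\times\cdot)\neq\pi'(A\times\cdot)$. By \cite{Car} we may replace the restrictions of each plan to $A\times\RR^d$ and $A^c\times\RR^d$ by deterministic optimal plans with the same marginals. The two resulting maps differ on a subset of $A$ of positive $\mu$-measure.
\end{remark}

The proof needs two lemmas. The first completes a partial plan to an optimal plan for the whole target.

\begin{lemma}\label{lem:completion}
Let $\alpha\neq0$ be a measure concentrated on $\Gamma_w$ such that $\alpha_2\leq\nu$ and $\alpha_1$ has finite first moment. For every $\eps\in(0,1)$ there are a closed set $G$ with $\alpha_1(G^c)\leq\eps$ and a plan $\pi$, optimal for its marginals, such that
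\[
 \pi\geq\alpha|_{G\times\RR^d},\qquad \pi_2=\nu,\qquad \pi_1\leq C\alpha_1\ \text{ for some }C<\infty.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\alpha_1/\alpha_1(\RR^d)$, so that $\lambda\geq\alpha_1$. Add an isolated point $*$ to $\RR^d$, and transport $\lambda$ to $\eps\nu+(1-\eps)\delta_*$ at cost
\[
 c(x,y)=\norm{x-y}\quad(y\in\RR^d),\qquad c(x,*)=-w(x).
\]
This cost is continuous and of at most linear growth. By \cite[Theorems~4.1 and~5.10(ii)]{Vil} there are an optimal plan $\chi$ and functions $\varphi,\psi$ with values in $[-\infty,\infty)$ such that $\varphi(x)+\psi(y)\leq c(x,y)$ everywhere, with equality $\chi$-a.e. Since $*$ has positive mass, we can normalize $\psi(*)=0$. Set
\[
 v(x)=\max\Bigl\{w(x),\ \sup_{y\in\RR^d}\bigl(\psi(y)-\norm{x-y}\bigr)\Bigr\}.
\]
This is a supremum of $1$-Lipschitz functions, and it is finite somewhere because $v\leq-\varphi$. Hence $v$ is a weight. It satisfies $v\geq w$ and $v\geq\psi$ on $\RR^d$.

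For $\chi$-a.e.\ $(x,y)$ we have $v(x)=\psi(y)-c(x,y)$. For $y=*$ this reads $v(x)=w(x)$, so $G=\{v=w\}$ satisfies $\lambda(G^c)\leq\eps$. For $y\neq*$ it gives $v(x)\leq v(y)-\norm{x-y}$, that is, $(x,y)\in\Gamma_v$. Thus $\gamma=\eps^{-1}\chi|_{\RR^d\times\RR^d}$ is concentrated on $\Gamma_v$, with $\gamma_1\leq\lambda/\eps$ and $\gamma_2=\nu$.

Write the second marginal of $\alpha|_{G\times\RR^d}$ as $g\nu$ with $0\leq g\leq1$, and put
\[
 \pi=\alpha|_{G\times\RR^d}+(1-g(y))\,\gamma .
\]
The marginals are as required. By (V3) the plan $\pi$ is concentrated on $\Gamma_v$, so it is optimal by (V4).
\end{proof}

\begin{lemma}\label{lem:split}
Let $w$ be an obstruction for $\nu$. Then there is a measure $\beta\neq0$ concentrated on $\Gamma_w$, with $\beta_1\leq\Leb$ compactly supported and $\beta_2\leq\nu$, such that no deterministic plan dominates $\beta|_{G\times\RR^d}$ for any Borel set $G$ with $\beta_1(G)>0$.
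\end{lemma}

\begin{proof}
We use \cite[Proposition~2.1]{BGMS}: a Borel subset of a finite product of Polish probability spaces either has positive mass under some coupling of the factors, or is contained in a union of sets $\{x_i\in N_i\}$, where $N_i$ is a null set of the $i$-th factor. Apply this to
\[
 M=\{(x,y,z):x\preceq y,\ x\preceq z,\ y\neq z\},
\]
with the standard normal distribution on the first factor and $\nu$ on the other two. The second alternative would give a carrier $Y\subset(N_2\cup N_3)^c$ with $\Ov_w(Y)\subset N_1$, which is excluded. Hence there is a measure $\tau\neq0$ concentrated on $M$ whose marginals are at most $\Leb$, $\nu$ and $\nu$. By restriction we may assume that the first one has compact support.

Let $\beta$ be the average of the $(x,y)$- and the $(x,z)$-marginal of $\tau$. If $\beta|_{G\times\RR^d}$ is concentrated on the graph of $T$, then $y=T(x)=z$ for $\tau$-a.e.\ triple with $x\in G$. This forces $\beta_1(G)=0$.
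\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly a) implies b).

If c) fails, apply Lemma~\ref{lem:completion} to the measure $\beta$ of Lemma~\ref{lem:split}, with $\eps<\beta_1(\RR^d)$. We obtain an optimal plan to $\nu$ that is not deterministic and whose source has a bounded, compactly supported density. By \cite{Car} there is also a deterministic one, so b) fails.

Assume c) and let $\mu$ be a source. Take $w$ from (V4), a carrier $Y$ with null overlap, and a Borel null set $N\supset\Ov_w(Y)$. Every optimal plan is concentrated on $\Gamma_w\cap(N^c\times Y)$. The section of this set at any $x$ has at most one point. The conditional distribution of $y$ given $x$ is therefore, for $\mu$-a.e.\ $x$, the Dirac measure at that point, whichever optimal plan we consider. This proves a).

The last assertion follows from c), since a carrier of $\nu$ is a carrier of every $\nu'\ll\nu$.
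\end{proof}

\section{Shadows of sets of sites}\label{sec:shadows}

To check the criterion we measure the volume of the rays that pass through a set. Fix a weight $w$ and $\delta\in(0,1]$. Let $D_\delta$ be the closed set of points $y$ such that $y-\delta e\preceq y+\delta e$ for some $e$ with $\norm{e}=1$. For two such pairs $(y,e)$ and $(y',e')$,
\[
 2\delta-\norm{y-y'}\leq w(y+\delta e)-w(y'-\delta e')\leq\norm{y-y'}+\delta\norm{e+e'},
\]
and hence
\begin{equation}\label{eq:direction}
 2-\norm{e+e'}\leq2|y-y'|/\delta .
\end{equation}
By strict convexity and compactness of the unit sphere, $e=e(y)$ is unique and continuous on $D_\delta$. If $x\preceq y\in D_\delta$, then $x=y-\norm{x-y}e(y)$ by (V1). The \emph{shadow volume} of $E\subset\RR^d$ is
\[
 \sh_\delta(E)=\Leb\bigl\{x: x\preceq y\text{ and }\delta\leq\norm{x-y}\leq1/\delta\text{ for some }y\in E\cap D_\delta\bigr\}.
\]
It is monotone and countably subadditive in $E$. For $A\subset\theta^\perp$, let $[A]_\rho$ be the closed Euclidean $\rho$-neighborhood of $A$ within $\theta^\perp$.

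\begin{lemma}\label{lem:shadow}
The following hold with a constant $C$ depending only on $d$, the norm and~$\delta$.
\begin{enumerate}[label=\alph*)]
\item $\sh_\delta(B(a,r))\leq Cr^{d-1}$ for $r\leq\delta/4$, and $\sh_\delta(E)\leq C\HH(E)$ for every $E$.
\item Let $a\in D_\delta$, $r\leq\delta/16$, $\eta\in(0,1]$ and $E\subset B(a,r)$. If $|e(y)-e(a)|\leq\eta$ for all $y\in E\cap D_\delta$, then
\[
 \sh_\delta(E)\leq C\,\HH\bigl([P_{e(a)}E]_{\eta r}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) We use Lemma~\ref{lem:contraction} of the appendix, and its notation, at the level $t=w(a)+\delta/2$. Let $x$ and $y\in B(a,r)$ be as in the definition of $\sh_\delta$, with $w$ differentiable at $x$. Then $t-w(y)\in[\delta/4,3\delta/4]$. So $x\in A_t$, with $p(x)=y+(t-w(y))e(y)$ and $\norm{x-p(x)}\leq2/\delta$.

The segment $[y-re(y),y]$ lies in $B'=\{z:\norm{z-a}\leq2r\}$. It consists of the points $H_s(x)$ with $s$ in a subinterval of $[0,1-\delta^2/8]$ of length at least $r\delta/2$. Fubini's theorem and Lemma~\ref{lem:contraction} yield
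\[
 \frac{r\delta}{2}\sh_\delta(B(a,r))\leq\int_0^{1-\delta^2/8}\Leb\{x\in A_t:H_s(x)\in B'\}\,ds\leq(8/\delta^2)^d\,\Leb(B').
\]
This is the first claim. The second follows by covering $E$ with small balls.

b) Put $P=P_{e(a)}$, and let $x$ and $y\in E$ be as in the definition of $\sh_\delta$. Write $y-a=P(y-a)+se(a)$, where $|s|\leq r$, and slide $y$ along its ray to $y^*=y-se(y)$. Then $y^*\in D_{\delta/2}$, $x\preceq y^*$ and $\delta/2\leq\norm{x-y^*}\leq2/\delta$. Moreover $|y^*-a-P(y-a)|\leq\eta r$. If $b_1,\dots,b_N$ is a maximal $\eta r$-separated subset of $P(E-a)$, part a) therefore gives
\[
 \sh_\delta(E)\leq\sum_{i=1}^N\sh_{\delta/2}\bigl(B(a+b_i,2\eta r)\bigr)\leq CN(\eta r)^{d-1}.
\]
The $(d-1)$-dimensional balls of radius $\eta r/3$ around the points $Pa+b_i$ are disjoint and lie in $[PE]_{\eta r}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:reduction}
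Let $Y$ be a Lebesgue null set, and let $Y_\delta$ consist of those $y\in Y\cap D_\delta$ for which the line $y+\RR e(y)$ contains a second point of $Y$. If $\sh_\delta(Y_\delta)=0$ for all $\delta$, then $\Leb(\Ov_w(Y))=0$.
\end{lemma}

\begin{proof}
Let $x\in\Ov_w(Y)\setminus Y$ be a point of differentiability of $w$. By (V2) there are $y,z\in Y$ with $x\preceq z$ and $y$ strictly between $x$ and $z$. For $\delta=1/n$ with $n$ large, we have $y\in Y_\delta$ and $\delta\leq\norm{x-y}\leq1/\delta$. Hence $\Leb(\Ov_w(Y))\leq\sum_n\sh_{1/n}(Y_{1/n})=0$.
\end{proof}

\section{Uniqueness in the critical dimension}\label{sec:unique}

Call a Borel set $Y$ \emph{admissible} if $\Leb(\Ov_w(Y))=0$ for every weight $w$. By Theorem~\ref{thm:main}, every target with an admissible carrier is a uniqueness target.

A \emph{self-similar set} is a nonempty compact set $K=S_1(K)\cup\dots\cup S_m(K)$, where $S_i(x)=r_iO_ix+b_i$ with $0<r_i<1$ and $O_i$ orthogonal. The pieces may overlap arbitrarily. We say that the norm is \emph{of power type} if there are $C,\omega>0$ such that $|e-e'|\leq C(2-\norm{e+e'})^{\omega}$ whenever $\norm{e}=\norm{e'}=1$. By Clarkson's inequalities this includes the $\ell^q$-norms for $1<q<\infty$.

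\begin{theorem}\label{thm:unique}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item Hyperplanes and $\HH$-null Borel sets are admissible.
\item Every self-similar set of Hausdorff dimension at most $d-1$ is admissible.
\item If the norm is of power type, there is an admissible compact set that carries a probability measure $\nu$ with
\[
 \nu(B(y,r))\leq C\,r^{d-1}/|\log r|\qquad\text{for all }y\in\RR^d,\ 0<r\leq1/2 .
\]
\end{enumerate}
\end{theorem}

Part a) is the easy case. A half-line starting outside a hyperplane meets it at most once, so (V2) applies. For $\HH$-null sets we combine Lemmas~\ref{lem:shadow}a) and~\ref{lem:reduction}.

\subsection{Self-similar sets}

Rays can pass through a self-similar set in positive volume. We show that they do so only in directions in which a typical line meets the set once.

\begin{proof}[Proof of Theorem~\ref{thm:unique}b)]
By a) we may assume $\HH(K)>0$, so that $K$ has dimension $d-1$. By scaling we may assume that its diameter is $1$. Let $\mathcal G$ be the closed group generated by the $O_i$. By \cite[Proposition~2.9 and Theorem~1.3]{Far} we have $\HH(K)<\infty$ and
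\begin{equation}\label{eq:farkas}
 \HH(LO(A))=\frac{\HH(A)}{\HH(K)}\,\HH(L(K))
\end{equation}
for all linear maps $L$, all $O\in\mathcal G$ and all $A\subset K$. In particular, the images under $L$ of two disjoint compact subsets of $K$ meet in an $\HH$-null set.

For a finite word $I$, write $S_I$ for the corresponding composition, $r_I$ for its ratio and $O_I$ for its orthogonal part. Every ball $B(z,\rho)$ with $z\in K$ and $\rho\leq1$ contains a set $S_J(K)$ with $c\rho\leq r_J\leq\rho$. Hence
\begin{equation}\label{eq:lower}
 \HH(K\cap B(z,\rho))\geq c\rho^{d-1}.
\end{equation}

\emph{Step 1: typical points.} Fix a nonempty relatively open set $U\subset K$ and $\eps>0$. Let $Q$ be the union of the sets $S_I(U)$ over all $I$ such that $r_I<\eps$ and $O_I$ is within $\eps$ of the identity. The matrices $O_I$ are dense in $\mathcal G$, since a closed subsemigroup of a compact group is a group. So there is a finite list of words such that, for every $J$, some $J'$ on the list brings $O_{JJ'}$ within $\eps$ of the identity. As $\HH(U)>0$ by \eqref{eq:lower}, we get $\HH(Q\cap B(z,\rho))\geq c\rho^{d-1}$ for all $z\in K$ and $\rho<\min(\eps,1)$, with $c$ depending on $U$ and $\eps$. A Borel set of finite $\HH$-measure has $(d-1)$-dimensional density zero at $\HH$-a.e.\ point outside it \cite[Theorem~6.2]{Mat}. Thus $\HH(K\setminus Q)=0$.

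Intersecting over a countable base of sets $U$ and over $\eps=1/n$, we obtain a Borel set $K'\subset K$ of full $\HH$-measure with the following property. For all $y\in K'$ and $y'\in K$ there are words $I_n$ and points $y_n\in K$ such that
\[
 S_{I_n}(y_n)=y,\qquad y_n\to y',\qquad s_n:=r_{I_n}\to0,\qquad O_{I_n}\to\mathrm{id}.
\]
For any $\theta\neq0$ and $P=P_\theta$ we then have
\begin{equation}\label{eq:blowup}
 P(S_{I_n}K)=Py+s_nA_n,\qquad A_n:=PO_{I_n}(K-y_n)\ \longrightarrow\ A:=P(K-y')
\end{equation}
in Hausdorff distance. Since $A$ is compact, $\HH(A_n\setminus A)\to0$. By \eqref{eq:farkas} we have $\HH(A_n)=\HH(A)$, so $\HH(A\setminus A_n)\to0$ as well.

\emph{Step 2: if $y\in K'$ and $\HH(P_\theta K)>0$, then $y+\RR\theta$ meets $K$ only in $y$.} Choose $y'\in K$ such that $Py'$ is a Lebesgue density point of $PK$ in $\theta^\perp$. Then $0$ is a density point of $A$. Suppose that $z\in K\setminus\{y\}$ and $Pz=Py$, and fix $\rho>0$. For large $n$ the sets $K\cap B(z,\rho s_n)$ and $S_{I_n}K$ are disjoint, so their projections meet in an $\HH$-null set. The first projection lies in $B(Py,\rho s_n)$. By \eqref{eq:farkas} and \eqref{eq:lower} its measure is at least $c(\rho s_n)^{d-1}$, with $c$ independent of $\rho$ and $n$. Rescaling gives
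\[
 \HH\bigl((\theta^\perp\cap B(0,\rho))\setminus A_n\bigr)\geq c\rho^{d-1}.
\]
Letting $n\to\infty$, we obtain the same bound with $A$ in place of $A_n$, for every $\rho$. This contradicts the choice of $y'$.

\emph{Step 3: the other directions cast no shadow.} Fix $w$ and $\delta$, and let
\[
 Z=\{y\in K'\cap D_\delta:\HH(P_{e(y)}K)=0\}.
\]
This is a Borel set because $\theta\mapsto\HH(P_\theta K)$ is upper semicontinuous. For $y\in Z$ use \eqref{eq:blowup} with $\theta=e(y)$ and any $y'$. For fixed $\eta\in(0,1]$ and large $n$, continuity of $e$ allows us to apply Lemma~\ref{lem:shadow}b) to $S_{I_n}K\subset B(y,s_n)$. It gives
\[
 \sh_\delta(S_{I_n}K)\leq Cs_n^{d-1}\HH([A_n]_\eta)\leq Cs_n^{d-1}\HH([A]_{2\eta}).
\]
The last factor tends to $\HH(A)=0$ as $\eta\to0$. So for every $\eps>0$, each point of $Z$ lies in arbitrarily small sets $S_IK$ with $\sh_\delta(S_IK)\leq\eps r_I^{d-1}$.

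By Vitali's theorem for Hausdorff measures \cite[Theorem~1.10]{Fal}, there is a disjoint sequence of such sets that either has $\sum r_I^{d-1}=\infty$ or covers $Z$ up to an $\HH$-null set. Disjointness and $\HH(S_IK)=r_I^{d-1}\HH(K)$ give $\sum r_I^{d-1}\leq1$. With Lemma~\ref{lem:shadow}a) we conclude that $\sh_\delta(Z)\leq\eps$, and hence $\sh_\delta(Z)=0$.

For $Y=K$, Step 2 shows that $Y_\delta\subset(K\setminus K')\cup Z$. So Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsection{A set larger than any hypersurface}

\begin{proof}[Proof of Theorem~\ref{thm:unique}c)]
\emph{Construction.} For $k\geq16$ put
\[
 \eta_k=\frac1{k\log k\,\log\log k},\qquad\vartheta_k=\sum_{j=16}^k\eta_j .
\]
We build generations of closed discs in $\RR^2$. Generation $k$ has $N_k$ discs of radius $r_k$ with disjoint interiors, and we write $L_k=N_kr_k$. Generation $16$ is one disc of radius $16\log16$. To pass from $k$ to $k+1$:
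\begin{enumerate}[label=\roman*)]
\item Replace each disc by $k^2$ discs of radius $r_k/k^2$, lined up along its diameter of angle~$\vartheta_k$.
\item If $L_k<(k+1)\log(k+1)$, replace each new disc by six subdiscs of one third its radius with disjoint interiors.
\end{enumerate}
The first move preserves the sum of the radii and the second doubles it. By induction,
\[
 k\log k\leq L_k\leq2k\log k,\qquad r_k/(3k^2)\leq r_{k+1}\leq r_k/k^2 .
\]
Let $K_0$ be the limit set, and let $\nu_0$ be the law of the point obtained by descending through the discs uniformly at random. Put $K=K_0\times[0,1]^{d-2}$, and let $\nu$ be the product of $\nu_0$ and the uniform distribution on the cube.

\emph{Mass of balls.} Let $r\leq1/2$ and $r_{k+1}\leq r<r_k$. A disc of radius $r$ meets at most $9$ discs of generation $k$. Within each, it meets at most $2+rk^2/r_k\leq7rk^2/r_k$ of the discs created in i), and each of those is chosen with probability $1/(k^2N_k)$. Its $\nu_0$-mass is thus at most $63r/L_k$. Since $|\log r|\leq\log(1/r_{k+1})\leq Ck\log k\leq CL_k$, the claimed upper bound follows. In the other direction, for $y\in K$ and large $k$,
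\begin{equation}\label{eq:masslower}
 \nu(B(y,3r_k))\geq c\,r_k^{d-2}/N_k=c\,r_k^{d-1}/L_k .
\end{equation}

\emph{Shadows.} Fix $w$, $\delta$ and $y\in K\cap D_\delta$, and let $P=P_{e(y)}$. Put
\[
 n_k=(-\sin\vartheta_k,\cos\vartheta_k,0,\dots,0).
\]
Since $\sum\eta_k=\infty$, any given angle is within $\eta_k$ of $\vartheta_k$ modulo $2\pi$ for infinitely many $k$. Hence $|Pn_k-n_k|=|\langle e(y),n_k\rangle|/|e(y)|\leq\eta_k$ for infinitely many $k$. Take a large such $k$ and let $E=K\cap B(y,15r_k)$.

Only boundedly many discs of generation $k$ contribute to $E$. By i), the set $E$ therefore splits into boundedly many pieces, on each of which $\langle x,n_k\rangle$ varies by at most $2r_k/k^2\leq2\eta_kr_k$. On such a piece $\langle Px,Pn_k\rangle=\langle x,Pn_k\rangle$ varies by at most $32\eta_kr_k$. So its projection lies in a slab of width $C\eta_kr_k$ and in a ball of radius $15r_k$. It follows that
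\[
 \HH([PE]_{15\eta_kr_k})\leq C\eta_kr_k^{d-1}.
\]
By \eqref{eq:direction} and the power type assumption, $|e(y')-e(y)|\leq Cr_k^\omega\leq\eta_k$ for $y'\in E\cap D_\delta$ once $k$ is large. Lemma~\ref{lem:shadow}b) and \eqref{eq:masslower} give
\[
 \sh_\delta(E)\leq C\eta_kL_k\,\nu(B(y,3r_k))\leq\frac{C}{\log\log k}\,\nu(B(y,3r_k)).
\]
Given $\eps>0$, every $y\in K\cap D_\delta$ thus has a radius $\rho\leq1$ with
\[
 \sh_\delta(K\cap B(y,5\rho))\leq\eps\,\nu(B(y,\rho)).
\]
The $5r$-covering lemma selects disjoint balls $B(y,\rho)$ whose enlargements $B(y,5\rho)$ cover $K\cap D_\delta$. So $\sh_\delta(K)\leq\eps$. Hence $\sh_\delta(K)=0$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{Non-uniqueness}\label{sec:nonunique}

The hypotheses of the next theorem are placed on an arbitrarily small part of the target, apart from the exclusion of hyperplanes in b). The \emph{energy} of a finite measure $\sigma$ is
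\[
 \mathcal E(\sigma)=\iint|y-z|^{1-d}\,\sigma(dy)\,\sigma(dz).
\]

\begin{theorem}\label{thm:nonunique}
Let $\nu$ be a target.
\begin{enumerate}[label=\alph*)]
\item Suppose that $\mathcal E(\sigma)<\infty$ for some nonzero measure $\sigma\leq\nu$. Then the sources for which \eqref{eq:mk} has more than one solution are dense among all sources, in the $L^1$-distance of their densities.
\item Suppose that $\nu|_S$ is not singular with respect to $\HH|_S$ for some $C^1$ hypersurface $S$, and that $\nu$ is not concentrated on a hyperplane. Then $\nu$ is not a uniqueness target.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $\mu$ be a source, $\pi^0$ an optimal plan from $\mu$ to $\nu$ concentrated on $\Gamma_w$, and $\eps\in(0,1)$. We turn $w$ into an obstruction by changing it on a set of small $\mu$-measure.

Since $\sigma$ has no atoms, its support is uncountable. Distinct cells meet in null sets, so only countably many have positive $\mu$-measure. Hence some point of $\supp\sigma$ has a $\mu$-null cell. We may assume that this point is $0$ and that $w(0)=0$. The function $w(x)+\norm{x}$ is nonnegative and vanishes exactly on $\Vor_w(0)$. We can therefore fix $r>0$ with
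\begin{equation}\label{eq:small}
 \mu\{x:w(x)+\norm{x}<12r\}\leq\eps .
\end{equation}
Let $\sigma^1,\sigma^2$ be nonzero restrictions of $\sigma$ to disjoint compact subsets $F_1,F_2$ of $B(0,r)$.

For a compactly supported finite measure $m$, the Fourier transform of $(P_\theta)_\#m$ is the restriction of $\hat m$ to $\theta^\perp$. Polar coordinates and \cite[Lemma~12.12]{Mat} give
\[
 \int_{|\theta|=1}\int_{\theta^\perp}|\hat m|^2\,d\HH\,d\theta=c\int_{\RR^d}|\hat m(\zeta)|^2\,|\zeta|^{-1}\,d\zeta=c'\,\mathcal E(m).
\]
Apply this to $\sigma^1$, $\sigma^2$ and $\sigma^1+\sigma^2$. By Plancherel's theorem, $(P_\theta)_\#\sigma^i$ has an $L^2$-density $g^i_\theta$ for a.e.\ $\theta$, and
\[
 \int_{|\theta|=1}\int_{\theta^\perp}g^1_\theta g^2_\theta\,d\HH\,d\theta=c\iint|y-z|^{1-d}\,\sigma^1(dy)\,\sigma^2(dz)>0 .
\]
Fix a Euclidean unit vector $\theta$ for which $Q=\{g^1_\theta g^2_\theta>0\}$ has positive $\HH$-measure. Choose a linear weight $\ell$ with $\ell(\theta)=\norm{\theta}$, and set
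\[
 h(x)=6r+\max_{z\in B(0,3r)}\bigl(\ell(z)-\norm{x-z}\bigr),\qquad w'=\max(w,h).
\]
Then $w'$ is a weight. Since $h(x)\leq12r-\norm{x}$, we have $\mu\{w'\neq w\}\leq\eps$ by \eqref{eq:small}. On $B(0,3r)$ we have $h=6r+\ell\geq3r\geq w$, so $w'=6r+\ell$ there.

Let $Y$ be any carrier of $\nu$. The set $P_\theta(Y\cap F_i)$ has full measure under $(P_\theta)_\#\sigma^i$. So for $\HH$-a.e.\ $q\in Q$ the line $q+\RR\theta$ meets both $Y\cap F_1$ and $Y\cap F_2$. The points $q-s\theta$ with $r\leq s\leq2r$ lie in $B(0,3r)$ and hence in the $w'$-cells of both of these sites. By Fubini's theorem, $w'$ is an obstruction.

Take $\beta$ from Lemma~\ref{lem:split} for $w'$, and put
\[
 \alpha=(1-\eps)\,\pi^0|_{\{w'=w\}\times\RR^d}+\eps\beta .
\]
This measure is concentrated on $\Gamma_{w'}$ by (V3), and $\alpha_2\leq\nu$. Apply Lemma~\ref{lem:completion} with $\eps\beta_1(\RR^d)/2$ in place of $\eps$. Then $\beta_1(G)>0$, so the resulting optimal plan $\pi$ is not deterministic. By \cite{Car}, uniqueness fails for the source $\mu'=\pi_1$. Both $\mu$ and $\mu'$ dominate $(1-\eps)\mu|_{\{w'=w\}\cap G}$, whose mass is at least $(1-\eps)^2-\eps\geq1-3\eps$. So their $L^1$-distance is at most $6\eps$.

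\medskip
b) There is a compact set $E\subset S$ with $\HH(E)>0$ and $\HH|_E\ll\nu$. Pick $a\in\supp(\HH|_E)$ and a point $b\in\supp\nu$ outside the affine tangent hyperplane of $S$ at $a$. We send mass through $E$ to a neighborhood of $b$.

Let $a'=2a-b$. The segment $[a',b]$ crosses $S$ transversally at $a$. By the implicit function theorem there are $\rho>0$ and a $C^1$ map
\[
 f\colon B(a',\rho)\times B(b,\rho)\to S,\qquad f(x,z)\in[x,z],\qquad f(a',b)=a .
\]
For $\rho$ and $\delta$ small enough, $\norm{f(x,z)-x}$ and $\norm{f(x,z)-z}$ always lie in $[\delta,1/\delta]$. The derivative of $f(\cdot,b)$ at $a'$ is one half of the projection along $b-a$ onto the tangent space, so $f(\cdot,b)$ is a submersion near $a'$. Let $\lambda$ be the uniform distribution on $B(a',\rho)$ and $\xi=f(\cdot,b)_\#\lambda$. Since every neighborhood of $a$ meets $E$ in positive $\HH$-measure, $\xi(E)>0$.

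Let $\pi^k$ be an optimal plan from $\lambda$ to the normalized restriction of $\nu$ to $B(b,\rho/k)$, concentrated on $\Gamma_{w_k}$. Then $\xi_k=f_\#\pi^k$ converges weakly to $\xi$. For $\pi^k$-a.e.\ $(x,z)$ we have $x\preceq f(x,z)\in D_\delta$ with respect to $w_k$. So Lemma~\ref{lem:shadow}a) gives $\xi_k\leq C\HH|_S$ with $C$ independent of $k$. Choose an open set $U\supset E$ with $C\HH((S\cap U)\setminus E)\leq\xi(E)/2$. Then
\[
 \liminf_k\xi_k(E)\geq\liminf_k\xi_k(U)-\xi(E)/2\geq\xi(E)/2 .
\]
Fix $k$ with $\xi_k(E)>0$, and let $Y$ be any carrier of $\nu$. Then $\HH(E\setminus Y)=0$, so $\xi_k(E\cap Y)>0$. With positive $\pi^k$-probability, $f(x,z)$ and $z$ are therefore two distinct sites in $Y$ whose cells contain $x$. As $\lambda$ is absolutely continuous, $w_k$ is an obstruction, and Theorem~\ref{thm:main} concludes the proof.
\end{proof}

\section{Applications}\label{sec:applications}

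\subsection{Classes of targets with a complete answer}

\begin{corollary}\label{cor:classes}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item A target concentrated on countably many $C^1$ hypersurfaces is a uniqueness target if and only if it is concentrated on a hyperplane or on an $\HH$-null set.
\item All targets on a self-similar set $K$ are uniqueness targets if and only if $K$ has Hausdorff dimension at most $d-1$.
\item If a target has no carrier of Hausdorff dimension at most $d-1$, then uniqueness fails for a dense set of sources.
\item Let the norm be of power type. A uniqueness target satisfying $\nu(B(y,r))\leq Cr^{d-1}|\log r|^{-\kappa}$ for some $C$, all $y$ and all $r\leq1/2$ exists if and only if $\kappa\leq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part a) combines Theorems~\ref{thm:unique}a) and~\ref{thm:nonunique}b). Part b) combines Theorems~\ref{thm:unique}b) and~\ref{thm:nonunique}a), since by Frostman's lemma a compact set of dimension above $d-1$ carries a probability measure of finite energy. For the remaining parts we use
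\begin{equation}\label{eq:layer}
 \int|y-z|^{1-d}\,\nu(dz)=(d-1)\int_0^\infty\nu(B(y,r))\,r^{-d}\,dr .
\end{equation}

For c), the set of $y$ with $\liminf_{r\to0}\log\nu(B(y,r))/\log r\leq d-1$ has dimension at most $d-1$, by \cite[Theorem~6.9]{Mat}. Its complement thus has positive $\nu$-measure, and \eqref{eq:layer} is finite there. The restriction of $\nu$ to a set of positive measure on which \eqref{eq:layer} is bounded has finite energy, so Theorem~\ref{thm:nonunique}a) applies.

For d), if $\kappa>1$ then \eqref{eq:layer} is bounded and Theorem~\ref{thm:nonunique}a) applies again. If $\kappa\leq1$ we take the measure of Theorem~\ref{thm:unique}c).
\end{proof}

\subsection{Two Cantor targets}\label{ssec:cantor}

Let $\nu$ be the law of $\sum_{j\geq1}4^{-j}X_j$, with $X_j$ independent and uniform on $\{0,3\}^2$. Its support is the four-corner Cantor set $K\subset[0,1]^2$, which is self-similar of dimension $1$. So $\nu$ is a uniqueness target.

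Now let $\theta=(2,-1)$, and let $\nu'$ be the average of $\nu$ and its translate by $\theta$. The map $(y_1,y_2)\mapsto y_1+2y_2$ sends each $X_j$ to a uniform element of $\{0,3,6,9\}$, and hence sends $\nu$ to the uniform distribution on $[0,3]$. For any carrier $Y$ of $\nu'$, almost every line $\{y_1+2y_2=t\}$ with $0\leq t\leq3$ therefore meets both $Y\cap K$ and $Y\cap(K+\theta)$. A linear weight $\ell$ with $\ell(\theta)=\norm{\theta}$ is thus an obstruction for $\nu'$.

But $\nu'$ is a bi-Lipschitz image of the normalized restriction of $\nu$ to two corners of $K$, which is a uniqueness target. Even among purely unrectifiable targets, no bi-Lipschitz invariant condition can therefore replace c) of Theorem~\ref{thm:main}.

\subsection{The dual functional}

The variational description in \cite[Theorems~2 and~3]{HS} carries over to every compact admissible set $Y$, and so to the sets in Theorem~\ref{thm:unique}b) and~c). Let $\mu$ be a source and $\nu$ a target on $Y$. For $w\in C(Y)$ put
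\[
 \bar w(x)=\max_{y\in Y}\bigl(w(y)-\norm{x-y}\bigr),\qquad\Phi(w)=\int\bar w\,d\mu-\int w\,d\nu .
\]
The function $\bar w$ is a weight with $\bar w\geq w$ on $Y$, so any maximizer $y$ satisfies $x\in\Vor_{\bar w}(y)$. By admissibility the maximizer is unique for a.e.\ $x$. We call it $T_w(x)$.

\begin{corollary}
The functional $\Phi$ is convex, has G\^ateaux derivative $(T_w)_\#\mu-\nu$ at every $w\in C(Y)$, and attains its minimum. For each minimizer $w$, the map $T_w$ induces the unique optimal plan.
\end{corollary}

\begin{proof}
The map $w\mapsto\bar w(x)$ is convex and $1$-Lipschitz. Where the maximizer is unique, maximizers for $w+t\phi$ converge to it as $t\to0$, so the derivative in direction $\phi$ is $\phi(T_w(x))$. Dominated convergence gives the derivative of $\Phi$.

Integrating $\bar w(x)-w(y)\geq-\norm{x-y}$ against an optimal plan shows $\Phi\geq-W_1(\mu,\nu)$. Equality holds at $w=v|_Y$ for the weight $v$ of (V4), because then $\bar w\leq v$. At any minimizer the derivative vanishes. So $T_w$ induces a plan from $\mu$ to $\nu$ concentrated on $\Gamma_{\bar w}$, which is optimal.
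\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

Theorem~\ref{thm:main} identifies the largest class of targets for which the uniqueness theorem of \cite{HS} holds. The criterion is exact, but we have not evaluated it for every measure. Theorems~\ref{thm:unique} and~\ref{thm:nonunique} settle every target that has an $\HH$-null carrier, a part with a density on a hypersurface, or a part of finite energy. The other targets have dimension exactly $d-1$, and both behaviors occur among them. We leave three questions open.
\begin{itemize}
\item By \eqref{eq:layer}, a bound $\nu(B(y,r))\leq h(r)$ forces non-uniqueness if $\int_0^1h(r)r^{-d}\,dr<\infty$. Corollary~\ref{cor:classes}d) shows that this is sharp among powers of the logarithm. Is it sharp for all regularly varying $h$?
\item Does the class of uniqueness targets depend on the strictly convex norm?
\item Does Theorem~\ref{thm:unique}b) extend to purely unrectifiable self-conformal sets? Circular arcs show that some such restriction is needed.
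\end{itemize}

\section*{Appendix: Contraction towards a level set}

The following estimate is known in various forms \cite{San,Car}, and we include a proof for completeness. Fix a weight $w$ and $t\in\RR$. Let $A_t$ be the Borel set of points $x$ at which $w$ is differentiable and for which $x\preceq p$ for some $p$ with $w(p)=t$. By (V2) the point $p=p(x)$ is unique. It depends continuously on $x\in A_t$, because it is locally bounded and $\Gamma_w$ is closed. Put $H_s(x)=(1-s)x+sp(x)$.

\begin{lemma}\label{lem:contraction}
For $0\leq s<1$ and every Borel set $E$,
\[
 \Leb\{x\in A_t:H_s(x)\in E\}\leq(1-s)^{-d}\,\Leb(E).
\]
\end{lemma}

\begin{proof}
We may assume that $F=\{w=t\}$ is nonempty. For $x\in A_t$ and $q\in F$ we have $\norm{x-q}\geq t-w(x)$, with equality only for $q=p(x)$. So $p(x)$ is the unique nearest point of $F$.

Let $q_1,q_2,\dots$ be dense in $F$. For $x\in\RR^d$ let $p^k(x)$ be the nearest of $q_1,\dots,q_k$, with ties resolved in favor of the smallest index. Then $p^k\to p$ pointwise on $A_t$. Put $H^k(x)=(1-s)x+sp^k(x)$. If $p^k(x)=q_i$ and $x'=H^k(x)$, the triangle inequality gives
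\[
 \norm{x'-q_j}-\norm{x'-q_i}\geq\norm{x-q_j}-\norm{x-q_i}\qquad\text{for all }j\leq k,
\]
so $p^k(x')=q_i$. Thus $H^k$ maps each set $\{p^k=q_i\}$ into itself by a homothety of ratio $1-s$. It follows that $\Leb\{H^k\in E\}\leq(1-s)^{-d}\Leb(E)$. Fatou's lemma gives the claim for open $E$, and outer regularity extends it to Borel sets.
\end{proof}

\end{document}
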